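# One Questionnaire or Two: The Complexity of Verifying Fairness in Privacy and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rastegarpanah, Crovella and Gummadi showed that an optimal classifier cannot always satisfy fair privacy, need-to-know and fair accuracy together. For the case in which everyone reveals the same features, they characterized the datasets with this trade-off and gave a test that takes exponential time in the worst case. They left open the case in which everyone reveals the same *number* of features. We determine how far these results can be improved.

With $n$ data points and $d$ features, the first case can be decided in time $d^{\log_2 n}\,\mathrm{poly}(n,d)$. Under the Strong Exponential Time Hypothesis, this exponent cannot be reduced by any constant factor. The second case is $\Sigma_2^p$-complete, even for binary data and only two distinct feature sets. It therefore has no characterization by efficiently checkable witnesses unless NP = coNP. We also prove gap versions of both lower bounds that do not depend on exact equality of accuracies.

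## 1 Introduction

A decision system can be unfair in what it asks as well as in what it predicts. Consider a lender who gives each applicant a questionnaire. Rastegarpanah, Crovella and Gummadi [18] propose three requirements for such a system. Applicants should bear equal privacy costs (*fair privacy*). Omitting any of an applicant's answers should make her prediction less accurate (*need-to-know*). All predictions should be equally accurate (*fair accuracy*).

Whether an optimal classifier can meet all three depends on the data. An auditor who is told that the requirements conflict must therefore ask, *"how hard is it to check this claim?"* A lender who finds a single questionnaire too restrictive may ask, *"does the answer change if questionnaires only have to be of equal length?"*

These two forms of fair privacy are called Feature Match and Feature Count in [18]. The characterization and the algorithm given there cover Feature Match, and other forms are left for future work. We answer both questions. Throughout, $n$ is the number of data points, $d$ is the number of features, and logarithms are base 2.

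**One questionnaire.** Our first contribution is the optimal exponent for Feature Match. Need-to-know limits a common questionnaire to $\log n$ questions, so it suffices to examine about $d^{\log n}$ sets. Under the Strong Exponential Time Hypothesis (SETH), no algorithm improves this exponent by a constant factor. This holds even for telling perfect accuracy apart from accuracy close to a coin flip.

**Two questionnaires.** Our second contribution is that Feature Count is $\Sigma_2^p$-complete. The hardness appears with just two questionnaires, one of which goes to all but $n^\varepsilon$ people. Between the two cases, the cost of verification is governed by the number $e$ of people who do not receive the common questionnaire.

| Fair privacy rule | Upper bound | Lower bound |
|---|---|---|
| Same features | $d^{\log n}\,\mathrm{poly}$ | no $d^{(1-\varepsilon)\log n}\,\mathrm{poly}$, under SETH |
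| Same count, at most $e$ exceptions | $d^{\max(e,\log n)}\,\mathrm{poly}$ | no $d^{(1-\varepsilon)e+O(\log n)}$, under SETH |
| Same count | in $\Sigma_2^p$ | $\Sigma_2^p$-hard |

Finally, with non-binary features, Feature Count stays $\Sigma_2^p$-hard when fair accuracy is dropped and questionnaire lengths may differ by a small constant factor.

## 2 Related Work

To our knowledge, the algorithm of [18] is the only earlier one for this problem, and no lower bound was known. We review the closest results and the techniques we borrow.

**Shattered sets.** The VC dimension of an explicit class of size $N$ can be computed in time $N^{O(\log N)}$ [13]. The problem is LOGNP-complete [16], which excludes time $N^{o(\log N)}$ under the Exponential Time Hypothesis. Later work treats approximation and parameterized complexity [14, 8]. The bound derived from [16] fixes the exponent up to a constant factor. For our problem we also fix the constant, in a setting where the shattered set must additionally predict the label. The case $e=0$ of our Lemma 1 is the standard size bound for pseudo-cubes [5, 3].

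**Fine-grained reductions.** Creating one object for each assignment to a block of variables is a standard device, and Corollary 2 uses it as in [17]. Recent lower bounds for minimal transversals [12, 15] also combine it with a large padded instance. At accuracy 1, need-to-know for one person is a minimal transversal condition. At lower accuracy the condition is not monotone, and our $\Sigma_2^p$ bounds exploit this.

**Minimal explanations and rules.** Need-to-know for one person resembles productivity of an association rule [19] and minimality of a probabilistic explanation. The closest hardness result is due to Arenas et al. [1]. They show that, for decision trees, it is NP-hard to decide whether a proper part of an explanation does at least as well as the whole. NP-completeness is also known for finding confident rules [2]. Cooper and Bousdira [4] study the complexity of other fairness notions for a given classifier.

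In our problem the input is only a table. It specifies no person, size or threshold, and every point added by a reduction must itself be treated fairly.

**The second level of the hierarchy.** We use the saturation technique of Eiter and Gottlob [6] for minimal models. The gap version uses the conflict graph of [7] and the hardness of approximating $\forall\exists$-3-SAT [11, 9].

## 3 Formulation and Setting

A dataset $\mathcal D$ consists of $n$ labelled points over a set $F$ of $d$ features. It is *binary* if all features and labels take two values. Our algorithm allows repeated feature vectors. In all our constructions the vectors are distinct.

### 3.1 Cells and Needed Sets

For $S\subseteq F$, the *cell* $C_S(x)$ is the set of points that agree with $x$ on $S$. The *predictive power* $\Phi_S(x)$ is the relative frequency of the most common label in this cell. By [18, Corollary 1], it is the accuracy of an optimal classifier that sees the features $S$ of $x$.

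We say that $x$ *needs* $S$ if
$$\Phi_T(x)<\Phi_S(x)\quad\text{for every }T\subsetneq S .$$

### 3.2 The Verification Problems

A *solution* consists of an integer $k\ge1$, a number $\gamma$, and a set $S_x$ for each point $x$, such that
$$|S_x|=k,\qquad \Phi_{S_x}(x)=\gamma,\qquad x\text{ needs }S_x .$$
These conditions are fair privacy, fair accuracy and need-to-know for a non-trivial optimal classifier. A solution has *at most $e$ exceptions* if at least $n-e$ points receive the same set.

**Feature Count.** Decide whether $\mathcal D$ has a solution.

**Feature Match.** Decide whether $\mathcal D$ has a solution with no exceptions.

In each case the trade-off of [18] is present exactly when the answer is no.

SETH [10] states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$. For fixed $q$ we may assume that there are $v^{O(1)}$ clauses.

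## 4 A Faster Verification Algorithm

The algorithm of [18] extends a candidate set until some point has predictive power 1. This can take exponential time on small inputs. Take the $2d$ points $(u,y)$, where $u\in\{0,1\}^{d-1}$ has at most one nonzero entry and the last feature $y\in\{0,1\}$ equals the label. Every subset of the first $d-1$ features has predictive power $1/2$ everywhere, so none is pruned.

A stronger pruning rule follows from need-to-know alone.

**Lemma 1.** *In a solution with at most $e$ exceptions, $k\le\max(e,\log n)$.*

**Theorem 1.** *Let $K=\max(e,\lfloor\log n\rfloor)$. The existence of a solution with at most $e$ exceptions can be decided in time*
$$\sum_{i\le K}\binom di\cdot\mathrm{poly}(n,d)\ \le\ d^{K}\,\mathrm{poly}(n,d).$$
*Moreover, Feature Match is in NP.*

Both statements are proved in Appendices A.1 and A.2. When $e=0$ and $d\le c\log n$ with $c\geq 1$, the sum is at most $c^K(1+1/c)^d\le(3c)^{\log n}$. The running time is then $n^{\log c+O(1)}$.

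## 5 The Lower Bound for Feature Match

Fix a rational $\delta\in(0,1/4]$. We consider two kinds of datasets.

- **(M1)** There is a solution with no exceptions and $\gamma=1$.
- **(M0)** There is no solution without exceptions. Moreover, every set $S$ needed by all points has mean accuracy $\frac1n\sum_x\Phi_S(x)\le\frac12+\delta$.

### 5.1 Presenting the Construction

To obtain the exact exponent, almost all of the $\log n$ selected features must each encode about $\log d$ variables of a formula. We achieve this using one checksum feature and a short address for each clause.

**Proposition 1.** *Let $\varphi$ be a CNF formula with $m$ clauses on variables $A_{i,p}$, where $1\le i\le t$, $1\le p\le b$, and $t$ is sufficiently large. In time $2^t\,\mathrm{poly}(2^b,t,m)$ one can build a binary dataset with*
$$n=\Theta(2^tbm),\qquad d=(t+1)2^b+O(\log 2m)$$
*that satisfies (M1) if $\varphi$ is satisfiable and (M0) otherwise.*

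**Proof.** Feature values and labels are computed in $\mathbb F_2$. Let $r$ be least with $2^r\ge2m/\delta$, and let $u_1,\dots,u_b$ be the unit vectors of $\mathbb F_2^b$. Start with the set $U$ of all triples
$$(j,z,u),\qquad j\in\mathbb F_2^r,\quad z=(z_0,\dots,z_t)\in\mathbb F_2^{t+1},\quad u\in\{0,u_1,\dots,u_b\}.$$
Put $N=|U|$. The label of a triple is $\sum_h j_h+\sum_i z_i$. Its features are
$$g_h=j_h\quad(1\le h\le r),\qquad f_{i,a}=z_i+\langle a,u\rangle\quad(0\le i\le t,\ a\in\mathbb F_2^b).$$
These values determine the triple.

Give each clause its own *address* $j$. At that address, delete $(j,0,0)$. Also delete $(j,z,u_p)$ unless the partial assignment $A_{i,p}=z_i$ $(1\le i\le t)$ makes a literal of the clause true. This deletes at most $\delta N/2$ points.

By the prime number theorem there is a prime $n\in[(1-\delta)N,(1-\delta/2)N]$, which we find with a sieve. At the unused addresses, at least $(1-\delta/2)N/2\ge\delta N$ points have $u\ne0$. Delete some of them so that exactly $n$ points remain. These points form $\mathcal D$.

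**Satisfiable formulas.** Let $a_1,\dots,a_t\in\mathbb F_2^b$ be the rows of a satisfying assignment, and put $a_0=a_1+\dots+a_t$. Take
$$S=\{g_1,\dots,g_r,f_{0,a_0},\dots,f_{t,a_t}\}.\tag{1}$$
The features in $S$ sum to the label, so $\Phi_S\equiv1$.

Every pattern $(j,w)$ of values on $S$ occurs in $\mathcal D$. The point $(j,w,0)$ supplies it, unless $w=0$ and $j$ is the address of a clause. In that case, choose a column $p$ of the assignment that makes a literal of the clause true, and let $z=(a_{0,p},\dots,a_{t,p})$. The point $(j,z,u_p)$ was kept, and its pattern is $(j,0)$.

Since all patterns occur and the label is their parity, every cell of a proper subset of $S$ contains both labels. This gives (M1).

**Unsatisfiable formulas.** Let $S$ be needed by all points. For each $x$ and $f\in S$ we have $C_{S\setminus\{f\}}(x)\ne C_S(x)$. The patterns occurring on $S$ are thus closed under flipping one coordinate, so all patterns occur.

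Suppose that $S$ contains a set of the form (1), for arbitrary $a_0,\dots,a_t$. For each clause address $j$, some point $(j,z,u)\in\mathcal D$ has pattern $(j,0)$ on that set. That is, $z_i=\langle a_i,u\rangle$ for all $i$. Since $(j,0,0)$ was deleted, $u=u_p$ for some $p$, and $z_i=a_{i,p}$. Since this point was kept, the assignment with rows $a_1,\dots,a_t$ satisfies the clause. This holds for every clause, a contradiction.

Hence $S$ omits some $g_h$, or omits all $f_{i,a}$ for some $i$. Flipping the corresponding bit $j_h$ or $z_i$ preserves the values on $S$ and reverses the label. Every cell of $S$ in $U$ is therefore balanced. The majority labels of the cells in $\mathcal D$ then cover at most $N/2$ points, so the mean accuracy is at most
$$\frac N{2n}\le\frac1{2(1-\delta)}\le\frac12+\delta .$$

Finally, suppose that $S\ne\emptyset$ and $\Phi_S\equiv\gamma$. Then $0<\gamma<1$, so the reduced denominator of $\gamma$ is at least 2. It divides the size of every cell, and there are at least two cells. It is thus a proper divisor of the prime $n$, which is impossible. This gives (M0). $\square$

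### 5.2 The Optimal Exponent

**Theorem 2.** *Assume SETH and fix $\varepsilon\in(0,1)$. No algorithm distinguishes (M1) from (M0) on binary datasets within either of the following bounds:*

*(a) time $d^{(1-\varepsilon)\log n}\,\mathrm{poly}(n,d)$, even when $d\le n^\alpha$ for any fixed $\alpha>0$;*

*(b) time $O(n^{(1-\varepsilon)\log c})$ when $d\le c\log n$, for any sufficiently large constant $c$.*

Appendix A.3 gives the choice of parameters. Both parts match Theorem 1. Because of the gap, they also apply if fair accuracy is replaced by the requirement that mean accuracy exceed $\frac12+\delta$.

## 6 The Lower Bounds for Feature Count

### 6.1 Presenting the Construction

With a single questionnaire, need-to-know can be checked by deleting one feature at a time (Appendix A.2). With two, it can express minimality of a model of a formula. We identify an assignment with its set of true variables. A model is *minimal* if no proper subset of it is a model.

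**Proposition 2.** *Let $\psi$ be a CNF formula on variables $F_0$ with $m$ clauses, each having at most three negative literals. Suppose that $\psi$ has no model of size at most 1. Let $k\ge2$, $B=24km$ and $M\ge B$. In time polynomial in $|\psi|$, $|F_0|$ and $M$ one can build a binary dataset with $M\le n=O(M)$ and $d=|F_0|+n-1$ such that:*

*(a) if $\psi$ has a minimal model of size $k$, there is a solution with two feature sets and at most $k+1$ exceptions;*

*(b) otherwise there is no solution.*

**Proof.** Define the *score* $\sigma(C)$ of a set of points as its number of positive points minus three times its number of negative points. The fraction of positive points in $C$ is then
$$\frac34+\frac{\sigma(C)}{4|C|}.\tag{2}$$
Let $\nu(S)$ be the number of clauses violated by $S\subseteq F_0$. A clause with positive variables $P$ and negated variables $R$ contributes
$$\mathbf 1[S\cap P=\emptyset]\prod_{f\in R}\bigl(1-\mathbf 1[f\notin S]\bigr)=\sum_{J\subseteq R}(-1)^{|J|}\,\mathbf 1[S\cap(P\cup J)=\emptyset].\tag{3}$$

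The variables in $F_0$ are our first features. There are three kinds of points.

- **Clause points.** For each clause and each $J\subseteq R$, add $k$ negative points if $|J|$ is even and $3k$ positive points if $|J|$ is odd. They are 0 on $P\cup J$ and 1 on the rest of $F_0$. There are at most $B$ clause points.
- **Ballast.** Add $3B$ positive and $B$ negative points that are 1 on all of $F_0$. Call one of the positive ones $x^*$.
- **Padding.** Add $M$ negative and $3M+1+3k(\nu(\emptyset)-1)$ positive points that are 0 on all of $F_0$.

For each point $p\ne x^*$, add a *tag* feature $\tau_p$ that is 1 on $p$ and $x^*$ and 0 elsewhere. The tags make all feature vectors distinct.

By (3), the clause points that are 1 throughout $S\subseteq F_0$ have total score $-3k\nu(S)$. Hence
$$\sigma(\mathcal D)=1-3k,\qquad \sigma(C_S(x^*))=-3k\nu(S)\quad(\emptyset\ne S\subseteq F_0).\tag{4}$$

Each of these cells of $x^*$ has at least $3B$ positive and at most $2B$ negative points. The whole dataset has at least $3B+3M+1$ positive and at most $2B+M$ negative points, so it keeps a positive majority after any $B+1$ deletions. For all such sets, (2) is the predictive power. In particular,
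$$\frac12<\Phi_\emptyset=\frac34-\frac{3k-1}{4n}<\frac34 .$$

If $S$ is a model, then $\Phi_S(x^*)=3/4$. If $S\subseteq F_0$ is non-empty and not a model, then $\Phi_S(x^*)\le\frac34-\frac{3k}{4n}<\Phi_\emptyset$. We conclude:

> (∗) The non-empty subsets of $F_0$ needed by $x^*$ are exactly the minimal models of $\psi$. Each gives accuracy $3/4$.

**Part (a).** Let $S$ be a minimal model of size $k$. Choose $k$ negative ballast points, and give $S$ to them and to $x^*$. They agree with $x^*$ on $F_0$, so (∗) applies to each.

Give everyone else the tags of the $k$ chosen points. For such a person, any $i\ge1$ of these tags define the cell obtained from $\mathcal D$ by deleting $x^*$ and $i$ negative points. Its score is $3(i-k)$. The full set thus gives accuracy $3/4$, and every proper subset gives less.

**Part (b).** Take any solution, with size $k'$ and accuracy $\gamma$. We show in three steps that $\psi$ has a minimal model of size $k$.

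*Step 1: $\gamma\ne1$.* Suppose that $\gamma=1$, and consider a positive padding point $p$. If $\tau_p\in S_p$, then $k'=1$, because this tag alone gives accuracy 1. Otherwise $S_p$ contains the tag of each negative padding point, so $k'\ge M$. By need-to-know, each feature of $S_p$ is the only one in $S_p$ that separates $p$ from some negative point. So $k'\le M+2B\le3M$, and
$$k'=1\quad\text{or}\quad M\le k'\le3M .$$

Now consider a negative padding point $p$. If $\tau_p\in S_p$, exactly one more feature is needed, to separate $p$ from $x^*$. Otherwise $S_p$ contains the tag of each positive padding point. Thus $k'=2$ or $k'>3M$, a contradiction.

*Step 2: $S_{x^*}$ is a minimal model.* If $S_{x^*}$ contains a tag, its cell has at most two points, so its accuracy is $1$ or $1/2$. Step 1 excludes the first value, and $\Phi_\emptyset>1/2$ excludes the second. By (∗), $S_{x^*}$ is a minimal model and $\gamma=3/4$. Each variable in a minimal model is the only true literal of some clause, so $k'\le m\le B$.

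*Step 3: $k'=k$.* Let $p$ be a padding point. Then $\tau_p\notin S_p$, since a cell with at most two points cannot give accuracy $3/4$.

For $f\in F_0$, the cell $C_{\{f\}}(p)$ is the complement of $C_{\{f\}}(x^*)$. By (4) its score is $1-3k+3k\nu(\{f\})\ge1$. So $\Phi_{\{f\}}(p)>3/4$, and $f\notin S_p$.

Hence $S_p$ consists of the tags of $i$ negative and $j$ positive points other than $p$, where $i+j=k'\le B$. Its cell has a positive majority and score $3(i-k)-j$. This score must be zero, so $i\ge k$. Any $k$ of the negative tags already give accuracy $3/4$, so need-to-know forces $k'=k$. $\square$

### 6.2 Completeness for the Second Level

**Theorem 3.** *Feature Count is $\Sigma_2^p$-complete. For every fixed $\varepsilon>0$, hardness holds on binary datasets that have either no solution, or a solution with two feature sets and at most $n^\varepsilon$ exceptions.*

The proof is in Appendix A.4. Since a $\Sigma_2^p$-hard problem is both NP-hard and coNP-hard, we obtain a limit on generalizations of the characterization in [18].

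**Corollary 1.** *Unless NP = coNP, neither the presence nor the absence of the trade-off under Feature Count has polynomial-size certificates that can be checked in polynomial time.*

The same construction shows that the dependence on $e$ in Theorem 1 is optimal (Appendix A.5).

**Corollary 2.** *Assume SETH and fix $\varepsilon\in(0,1)$. Given a binary dataset and $e$, the existence of a solution with at most $e$ exceptions cannot be decided in time $d^{(1-\varepsilon)e+O(\log n)}$.*

### 6.3 Approximate Fairness

Proposition 2 relies on differences in accuracy as small as order $1/n$. With larger feature domains, the hardness persists with constant gaps.

**Theorem 4.** *There is a constant $\delta_0>0$ for which it is $\Sigma_2^p$-hard to distinguish the following kinds of datasets with two labels.*

- **(C1)** *There is a solution with $\gamma=3/4$ such that $\Phi_T(x)\le3/4-\delta_0$ for all $x$ and all $T\subsetneq S_x$.*
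- **(C0)** *Whenever each point receives a non-empty set that it needs, some point receives at least $12/11$ times as many features as another.*

Condition (C0) places no restriction on accuracies. The construction is given in Appendix B.

## 7 Discussion and Concluding Remarks

The two forms of fair privacy proposed in [18] lead to very different auditing problems. Feature Match has short certificates and a quasi-polynomial algorithm whose exponent is optimal under SETH. Feature Count is complete for the second level of the polynomial hierarchy. The same completeness holds when arbitrary rational feature costs are part of the input, since unit costs are a special case and the membership proof is unchanged.

These are worst-case bounds, and they are consistent with the short running times reported in [18] on real data. They imply that a substantially faster method must use additional structure in the data.

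Theorem 4 uses large feature domains and many questionnaires. We leave open whether it holds for binary features.

## A Proofs

### A.1 Lemma 1

Let $V$ be a finite set of strings of length $k\ge1$. Call a string in $V$ *good* if, for each position, some string in $V$ differs from it in that position only. Otherwise call it *bad*. We claim that if $V$ has a good string and fewer than $k$ bad strings, then $|V|\ge2^k$.

For $k=1$ this is immediate. For $k\ge2$, divide $V$ into slices according to the last symbol. There are at least two slices. After the last symbol is deleted, a good string stays good within its slice. Call a slice *suitable* if it has a good string and at most $k-2$ bad strings. By induction, a suitable slice has at least $2^{k-1}$ elements.

A suitable slice $H$ exists. Take a slice with a good string or, if that slice holds $k-1$ bad strings, any other slice. Let $H$ contain $\beta$ bad strings. Its good strings have distinct neighbours outside $H$, so $|V\setminus H|\ge2^{k-1}-\beta$.

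If $\beta=0$ we are done. Otherwise $V\setminus H$ has at most $k-1-\beta$ bad strings. This number is at most $k-2$ and is less than $|V\setminus H|$. So a second slice is suitable, which proves the claim.

Now let $S$ be the most frequently used set of the solution, and let $V$ be the set of patterns occurring on $S$. If $x$ needs $S$, then $C_{S\setminus\{f\}}(x)\ne C_S(x)$ for every $f\in S$, so the pattern of $x$ is good. Thus $V$ has a good string and at most $e$ bad ones. Either $k\le e$, or $2^k\le|V|\le n$. $\square$

### A.2 Theorem 1

Process the sets of size at most $K$ in order of size. For each set $S$ and point $x$, compute $\Phi_S(x)$ and $\mu_S(x)=\max_{T\subsetneq S}\Phi_T(x)$, using
$$\mu_\emptyset(x)=0,\qquad \mu_S(x)=\max_{f\in S}\max\{\Phi_{S\setminus\{f\}}(x),\,\mu_{S\setminus\{f\}}(x)\}.$$
Whenever $S\ne\emptyset$ and $\Phi_S(x)>\mu_S(x)$, record the pair $(|S|,\Phi_S(x))$ for $x$. There are at most $dn^2$ possible pairs.

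Accept if some pair $(k,\gamma)$ is recorded for every point and some set of size $k$ is needed, with accuracy $\gamma$, by at least $n-e$ points. By Lemma 1 no solution is missed. The work per set is polynomial.

For membership in NP, guess a non-empty $S$. Check that $\Phi_S$ has a constant value $\gamma$, and that $\Phi_{S\setminus\{f\}}(x)<\gamma$ for all $x$ and all $f\in S$. These conditions are necessary. They are also sufficient, because for $T\subseteq S\setminus\{f\}$ each cell of $T$ is a disjoint union of cells of $S\setminus\{f\}$. Every label has frequency below $\gamma$ in each of these cells, and hence in their union. $\square$

### A.3 Theorem 2

Fix $q$ and take a $q$-CNF formula on $v$ variables. Add unused variables so that there are $tb$ of them, and apply Proposition 1. For both choices below, $\log n=t+O(\log v)$.

(a) Fix an integer $\lambda>1/\alpha$, and take $b=\lceil\sqrt{v/\lambda}\rceil$ and $t=\lambda b$. Then $\log d=b+O(\log v)$, so $d\le n^\alpha$ for large $v$. The construction takes time $2^{o(v)}$. The assumed algorithm takes time
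$$2^{(1-\varepsilon+o(1))tb}=2^{(1-\varepsilon+o(1))v}.$$

(b) Take $b=\lfloor\log c\rfloor-1$ and $t=\lceil v/b\rceil$. For all sufficiently large $c$ we have $b\ge2$ and $(1-\varepsilon)\log c\le(1-\varepsilon/2)b$. For large $v$,
$$d\le (t+1)c/2+O(\log v)\le c\log n .$$
The construction takes time at most $2^{v/2}\,\mathrm{poly}(v)$. The assumed algorithm takes time at most $2^{(1-\varepsilon/2+o(1))v}$.

In both cases the saving in the exponent is independent of $q$, contradicting SETH. $\square$

### A.4 Theorem 3

For membership, guess all the sets $S_x$ and check that their sizes and accuracies agree. Then check $\Phi_T(x)<\Phi_{S_x}(x)$ universally over $x$ and $T\subsetneq S_x$.

For hardness, start from the standard $\Sigma_2^p$-complete problem of deciding $\exists X\,\forall Y\,\theta$, where $\theta$ is a 3-DNF formula and $X,Y$ are non-empty. Following [6], introduce a variable $[\ell]$ for each literal $\ell$, and one more variable $w$. Let $\psi$ consist of these clauses:

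- $[x]\vee[\neg x]$ and $\neg[x]\vee\neg[\neg x]$, for $x\in X$;
- $[y]\vee[\neg y]$, $\ \neg w\vee[y]$ and $\neg w\vee[\neg y]$, for $y\in Y$;
- $\neg[\ell_1]\vee\neg[\ell_2]\vee\neg[\ell_3]\vee w$, for each term $\ell_1\wedge\ell_2\wedge\ell_3$ of $\theta$.

Every model has size at least 2. Put $k=|X|+2|Y|+1$. The models of size $k$ are exactly the sets $S_\xi$ consisting of $w$, all $Y$-literals, and the true literals of an assignment $\xi$ to $X$.

A model properly contained in $S_\xi$ has the same $X$-literals and omits $w$. It therefore contains no term of $\theta$, although it contains the literals of a full assignment to $Y$. That assignment falsifies $\theta(\xi,\cdot)$. Conversely, any falsifying assignment together with $\xi$ gives a model properly contained in $S_\xi$.

Thus $\psi$ has a minimal model of size $k$ exactly when $\exists X\,\forall Y\,\theta$ is true. Apply Proposition 2 with $M=B^{\lceil1/\varepsilon\rceil}$, so that $k+1\le B\le n^\varepsilon$. $\square$

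### A.5 Corollary 2

Take a $q$-CNF formula $\varphi$ on $v$ variables, and put $k=\lceil\sqrt v\rceil\geq 2$. After adding unused variables, split the variables into $k$ blocks of size $k$. Let $F_0$ have one element for each assignment to each block.

The formula $\psi$ has only positive clauses. For each block, it requires one of that block's assignments. For each clause of $\varphi$, it requires a block assignment that satisfies the clause. Every model has size at least $k$. A model of size $k$, necessarily minimal, exists exactly when $\varphi$ is satisfiable.

Apply Proposition 2 with $M=B$, and set $e=k+1$. Then $\log n=O(\log v)$ and $\log d=k+O(\log v)$. The assumed algorithm decides $\varphi$ in time $2^{(1-\varepsilon+o(1))v}$, contradicting SETH. $\square$

## B A Construction with Constant Gaps

We prove Theorem 4 from the following result [11, 9]. There is a constant $\eta\in(0,1)$ such that, given a 3-CNF formula $\varphi(X,Y)$ with $m$ clauses, it is $\Sigma_2^p$-hard to distinguish these cases:

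- **(A)** For some assignment to $X$, every assignment to $Y$ satisfies at most $(1-\eta)m$ clauses.
- **(B)** Every assignment to $X$ extends to a satisfying assignment.

By repeating literals and repeating the whole formula, assume that each clause has three literal occurrences and that $m\ge3/\eta$. By removing or adding unused variables, assume that $1\le|X|\le3m$. Put $k=|X|+3m\le6m$ and $\delta_0=\eta/16$.

**The graph.** The vertices of $G$ are the $2|X|$ literals over $X$ and the set $V$ of $3m$ literal occurrences. Edges join:

- two occurrences in the same clause;
- occurrences of complementary literals;
- complementary $X$-literals;
- an $X$-literal and each of its own occurrences.

In an independent set, the literal vertices will represent false literals and the occurrences will represent true ones.

**The points.** Each *core point* carries a set $Z$ of vertices, as follows. Here $L$ is the total number of points in the first three rows.

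| $Z$ | Positive points | Negative points |
|---|---|---|
| $\emptyset$ | $3$ | $1$ |
| $\{u\}$, for each $u\in V$ | $m$ | $m$ |
| $\{u,u'\}$, for each ordered pair $(u,u')\in V^2$, including $u=u'$ | $2$ | $0$ |
| each edge of $G$ | $L$ | $L$ |

Call two of the positive points in the first row $x^*$ and $x^\circ$. Add a *pool* of $k+2$ points of each label. Then add at least one *padding* point, and at most linearly many, so that exactly $2/3$ of all points are positive. Thus $\Phi_\emptyset=2/3$.

**The features.** We specify each feature by its *support*. Points in the support share the value 0, and every other point gets a value of its own. A feature alone gives accuracy 1 to any point outside its support. Such a point can therefore need the feature only as a singleton.

Each vertex $f$ of $G$ gives a *core feature*, whose support consists of the core points with $f\notin Z$.

Each point $p\notin\{x^*,x^\circ\}$ gives $k$ *helper features*. Choose a set $Q_p$ of three positive points and one negative point, consisting of $p$, $x^\circ$ and two further pool points. Choose $k$ disjoint pairs of pool points outside $Q_p$, each pair having both labels. The support of the $i$-th helper consists of $Q_p$ and all these pairs except the $i$-th.

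Every point except $x^\circ$ lies outside some support, so all feature vectors are distinct.

**Predictive powers.** Together, the $k$ helpers of $p$ give accuracy $3/4$ to both $p$ and $x^\circ$. A non-empty subset that omits $j\ge1$ of them gives
$$\frac{3+j}{4+2j}\le\frac23.\tag{5}$$

Next let $S$ be a non-empty set of core features, and let $W$ be its complement in the vertex set. The cell $C_S(x^*)$ consists of the core points with $Z\subseteq W$.

If $W$ contains $j\ge1$ edges, this cell has $jL$ points of each label and at most $L$ other points. Hence $\Phi_S(x^*)\le2/3$.

If $W$ is independent and $\rho=|W\cap V|$, then
$$\Phi_S(x^*)=h(\rho):=\frac{3+m\rho+2\rho^2}{4+2m\rho+2\rho^2}.$$
We use three properties of $h$.

1. $h(0)=h(m)=3/4$.
2. If $1\le\rho<m/2$, then $h(\rho)\le2/3$. This inequality is equivalent to $\rho(m-2\rho)\ge1$.
3. If $1\le\rho\le(1-\eta)m$, the ratio of positive to negative points is at most $\frac3{m\rho}+1+\frac{2\rho}m\le3-\eta$. Hence $h(\rho)\le\frac{3-\eta}{4-\eta}\le\frac34-\delta_0$.

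**Case (A) gives (C1).** Give each $p\notin\{x^*,x^\circ\}$ its own helpers, and give $x^\circ$ the helpers of any one point. By (5) and $\Phi_\emptyset=2/3$, every proper subset loses at least $1/12\ge\delta_0$ in accuracy.

Let $\xi$ be an assignment to $X$ as in (A). Give $x^*$ the $k$ features consisting of $V$ and the true literals of $\xi$. Their complement is the independent set of false literals, so the accuracy is $h(0)=3/4$.

Consider a proper subset, with complement $W$. If the subset is empty or $W$ contains an edge, its accuracy is at most $2/3$. Otherwise $W$ consists of the false literals and $\rho\ge1$ occurrences. These occurrences lie in distinct clauses and are consistent with one another and with $\xi$. By (A), $\rho\le(1-\eta)m$, and property 3 applies.

**Case (B) gives (C0).** We first show that any non-empty set $S$ needed by $x^*$ has size at most $11k/12$. The point $x^*$ lies in no helper support, so if $S$ contains a helper then $|S|=1$.

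Otherwise $S$ consists of core features and $\Phi_S(x^*)>2/3$. Its complement $W$ is therefore independent, and by property 2 either $\rho=0$ or $\rho\ge m/2$.

The set $W$ contains exactly one literal of each variable in $X$. It cannot contain both. If it contained neither, then one of the two would have no occurrence in $W$. Moving that literal from $S$ to $W$ would preserve independence and $\rho$, and hence the accuracy, contrary to need-to-know. It follows that $|S|=k-\rho$.

Suppose that $\rho=0$. Then $W$ is the set of false literals of an assignment to $X$. Extend it to a satisfying assignment, and add one true occurrence from each clause to $W$. The result is independent. Its complement is a non-empty proper subset of $S$ with accuracy $h(m)=h(0)$, contrary to need-to-know. Hence $\rho\ge m/2\ge k/12$, as required.

Next, $x^\circ$ needs no singleton. It lies in every support. A single helper gives it accuracy at most $2/3$ by (5). So does a single core feature, because $G$ contains a triangle and thus keeps an edge after any one vertex is removed.

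Finally, a padding point lies only in the supports of its own helpers. By (5), every non-empty set it needs has size 1 or $k$. If it receives one feature, then $x^\circ$ receives at least twice as many. If it receives $k$, then $x^*$ receives at most $11k/12$. In both cases (C0) holds. $\square$
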